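# Factorial Depth Efficiency of Rectifier Recurrent Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A Recurrent Neural Network (RNN) can represent with few parameters functions for which a shallow network needs very many. For generalized tensor RNNs with rectifier nonlinearity, the known gap is exponential in the sequence length $T$ and concerns exact representation. In this work we determine the gap for approximation and find that it is factorial. For every rank $R$ we give one RNN, with shared small integer weights and scores in $[0,1]$, whose approximation to any fixed error below $1/2$ requires shallow networks of width $(T!)^{2R}e^{-O(T)}$, whatever their features and weights. Conversely, width $(T!)^{2R}e^{O(T)}$ suffices for every rectifier RNN of rank $R$ with bounded weights, bounded inputs and cores of fixed size. This rate is specific to the rectifier: it becomes $e^{\Theta(T)}$ for multiplicative RNNs and $e^{\Theta(T^2)}$ for softplus RNNs.

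## 1 Introduction

The *depth efficiency* of a recurrent network is measured by the width that a shallow network needs in order to imitate it. Khrulkov, Hrinchuk and Oseledets (2019) studied this quantity for RNNs obtained from the Tensor Train decomposition by replacing multiplication with another binary operator $\xi$. For the rectifier $\xi(x,y)=\max(x,y,0)$, they constructed an RNN with $M$ features and rank $R$ whose exact realization requires width $\frac{2}{MT}\min(M,R)^{T/2}$. Their example does not share weights, and for three other operators they gave only an empirical comparison.

We ask how large the separation can be for an RNN of fixed size when the shallow network only has to approximate it. The earlier analysis evaluates the RNN on a grid built from $M$ template inputs, where width $M^T+1$ always suffices. A rectifier RNN is not determined by this grid, however. On finer grids we find a superexponential separation, already at rank $1$, and we prove a matching upper bound that holds for every grid. We also settle the growth rate for the other operators considered in that paper.

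| $\xi(x,y)$ | $x+y$ | $xy$ | $\max(x,y,0)$ | $\ln(e^x+e^y)$, $\sqrt{x^2+y^2}$ |
|---|---|---|---|---|
| Width | $1$ | $e^{\Theta(T)}$ | $(T!)^{2R}e^{\pm O(T)}$ | $e^{\Theta(T^2)}$ |

*Table 1: Worst-case shallow width for error $1/20$, for bounded RNNs of fixed, sufficiently large size (Section 3). The rectifier entry holds for every $R\ge1$. The first two entries are elementary.*

## 2 Related work

Cohen, Sharir and Shashua (2016) compared network architectures through tensor decompositions. Cohen and Shashua (2016) extended the method to rectifiers by means of grid tensors, and Khrulkov et al. (2018, 2019) applied it to RNNs. For a fixed RNN, all the resulting bounds are $e^{O(T)}$. Levine et al. (2017) and Lizaire et al. (2026) study a different resource, the number of stacked recurrent layers.

For feedforward networks, Daniely (2017) and Venturi et al. (2021) give approximation lower bounds against sums of ridge functions. Daniely's bound is superexponential in the dimension, for bounded weights. These results do not cover our shallow networks, which pool arbitrary functions of the individual inputs. Krishnan and Mossel (2026) prove depth lower bounds for exact computation using linear independence over the rationals.

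Our lower bounds use the spectral method for approximate rank (see Krause, 1996). The Hilbert kernel as a witness for a single comparison comes from Kwapień and Pełczyński (1970) and Srinivasan and Yehudayoff (2023). Multiplying witnesses is the idea behind direct product theorems (Lee, Shraibman and Špalek, 2008). Our contribution here is to make each hidden coordinate perform a new high-precision comparison at every step while it stores the outcome of the earlier ones. We also use the tent map, as in Telgarsky (2015), and an oscillatory witness in the spirit of Hatami, Hosseini and Lovett (2020).

The upper bound is motivated by a classical fact (Kahane, 1970). For a continuous circle map $\varphi$, the $\ell_1$ norm of the Fourier coefficients of $e^{\mathrm i\lambda\varphi}$ is bounded if $\varphi$ is linear. Otherwise it has order $\log\lambda$ if $\varphi$ is piecewise linear, and order $\sqrt\lambda$ if $\varphi$ is smooth. We prove a version of the logarithmic estimate that can be iterated $T$ times, and then sample as in Bruck and Smolensky (1992).

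## 3 Generalized tensor networks

### 3.1 Score functions

An input is a sequence $X=(\mathbf x^{(1)},\dots,\mathbf x^{(T)})$ with $T\ge2$. The operator $\xi$ is one of the five in Table 1, and we call the last two *smooth*.

**Generalized RNN.** Given a feature map $f$ with values in $\mathbb R^M$, matrices $\mathbf C^{(t)}\in\mathbb R^{L\times M}$ and cores $\mathcal G^{(t)}\in\mathbb R^{L\times R_{t-1}\times R_t}$, put $\mathbf c^{(t)}=\mathbf C^{(t)}f(\mathbf x^{(t)})$ and
$$h^{(t)}_k=\sum_{i,j}\mathcal G^{(t)}_{ijk}\,\xi\big(c^{(t)}_i,h^{(t-1)}_j\big),\qquad \ell(X)=h^{(T)}.$$
Here $R_0=R_T=1$. The initial state is the unit of $\xi$: it is $1$ for the product, $-\infty$ for softplus, and $0$ otherwise.

The RNN is *$(R,L,B)$-bounded*, where $B\ge1$, if all $R_t\le R$ and all entries of $\mathcal G^{(t)}$ and $\mathbf c^{(t)}$ are at most $B$ in absolute value. A *fixed* RNN consists of one feature map, one matrix $\mathbf C$, a first core, a last core and a shared core $\mathcal G^{(2)}=\dots=\mathcal G^{(T-1)}$, none of which depends on $T$.

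**Generalized shallow network.** A network of width $W\ge1$ computes
$$s(X)=\sum_{r=1}^W\lambda_r\,\xi\big(u_{r1}(\mathbf x^{(1)}),\dots,u_{rT}(\mathbf x^{(T)})\big).$$
The $u_{rt}$ are arbitrary real functions, so the shallow network may choose its own features. For shallow networks with a smooth operator, and only for these, we require $|\lambda_r|,|u_{rt}|\le\exp(2^T)$.

### 3.2 Grid tensors

Let $\mathbb X$ be a finite set of *templates*. The grid tensor of a function is its restriction to $\mathbb X^T$, and the *error* of $s$ is $\max_{\mathbb X^T}|s-\ell|$. Khrulkov et al. (2019) take $M=|\mathbb X|$ and an invertible feature matrix, which also makes $\mathbf c^{(t)}$ and $u_{rt}$ arbitrary functions of a template. Our grid tensors therefore belong to their model. We keep $M$ and $|\mathbb X|$ separate because our RNNs need few features.

A *box* is a set $A_1\times\dots\times A_T\subseteq\mathbb X^T$. Its indicator is
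$$\prod_t\mathbb 1[\mathbf x^{(t)}\in A_t]=1-\max_t\mathbb 1[\mathbf x^{(t)}\notin A_t].\tag{1}$$
A linear combination of $m$ box indicators is thus a multiplicative or rectifier shallow network of width at most $m+1$. In particular, a superexponential separation requires $|\mathbb X|$ to grow with $T$.

## 4 Main results

### 4.1 Expressivity of rectifier RNNs

**Theorem 4.1 (Lower bound).** *For every $R\ge1$ there is a fixed rectifier RNN of rank $R$, with $M=8R+1$, $L=8R+2$, weights in $\{0,\pm1,\pm2\}$, inputs in $[0,2]^{8R}$ and scores in $[0,1]$, that has the following property. For all $T\ge T_0(R)$ and all integers $1\le p\le T$, there is a set of at most $T8^{pR}$ templates on which every rectifier or multiplicative shallow network with error at most $\varepsilon<1/2$ has width*
$$W\ge(1-2\varepsilon)^2\,(p/300)^{2RT}.$$

The constant function $1/2$ has error at most $1/2$, so the range of $\varepsilon$ is the largest possible. The choice $p=\lceil\log_2T\rceil$ gives a superexponential bound with polynomially many templates. The choice $p=T$ gives the optimal rate.

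**Theorem 4.2 (Upper bound).** *There is $C=C(R,L,B)$ such that, on any template set, every $(R,L,B)$-bounded rectifier RNN is approximated with error at most $e^{-T}$ by a rectifier shallow network of width at most $(CT)^{2RT}$. The same holds with a multiplicative shallow network.*

Since $T^T=T!\,e^{O(T)}$, the worst-case width is $(T!)^{2R}e^{\pm O(T)}$ whenever $L\ge8R+2$, $B\ge2$ and $e^{-T}\le\varepsilon\le\frac12-e^{-T}$. The exponent is determined by the rank alone. Weight sharing, $L$, $B$ and $\varepsilon$ affect only the factor $e^{\pm O(T)}$.

We derive both theorems from lemmas proved in Appendix A. For a function $F$ on a subgrid $\mathbb X_1\times\dots\times\mathbb X_T$, let $[F]$ be its *matricization*, with rows indexed by the odd positions and columns by the even positions. Put $K=\sum_t|\mathbb X_t|$. We write $\|\cdot\|$ for the spectral norm and $\|\cdot\|_1$ for the sum of the absolute values of the entries.

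**Lemma 4.1.** *Let $s$ be a shallow network of width $W$. If $\xi$ is the sum, the product or the rectifier, then $\operatorname{rank}[s]\le WK$. If $\xi$ is smooth, then $[s]$ is entrywise within $1/1000$ of a matrix of rank at most $2^{O(T)}K^2W\ln(2W)$.*

The rectifier case is essentially Claim 9 of Cohen and Shashua (2016).

To bound rank from below, let $S$ and $\Psi\neq0$ be real matrices of the same shape with $Z$ entries each. Suppose the entries of $S$ lie in $[-2,2]$. The inequality $|\langle S,\Psi\rangle|\le\|\Psi\|\sqrt{\operatorname{rank}S}\,\|S\|_F$ gives
$$\operatorname{rank}S\ge\frac{\langle S,\Psi\rangle^2}{4Z\|\Psi\|^2}.\tag{2}$$

Our hard function follows $R$ walks on the integers and returns the parity of the total time they spend above zero. Set
$$q=\lceil\log_2(8RT)\rceil,\quad n=T-q-3,\quad m_t=\min(p,\,n-t+1),\quad N_t=2^{m_t-1}.$$
For $1\le t\le n$ and $1\le j\le R$, consider integers
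$$1\le a_{tj}\le N_t,\qquad 1-3N_t\le b_{tj}\le4N_t,\qquad d_{tj}=\sum_{t'\le t}(b_{t'j}-a_{t'j}).$$
Call $(a,b)$ *admissible* if $1\le|d_{tj}|\le N_t$ for all $t,j$.

**Lemma 4.2.** *There is a fixed RNN of the form stated in Theorem 4.1 with the following property. For large $T$, every $(a,b)$ can be encoded as an input $X$ in which $\mathbf x^{(t)}$ depends only on those of the vectors $a_{t-1},b_t$ that are defined, and for admissible $(a,b)$,*
$$2\ell(X)-1=\prod_{t,j}(-\operatorname{sign}d_{tj}).$$

**Lemma 4.3.** *Let $\Psi$ be the matricization of the function equal to $\prod_{t,j}(-1/d_{tj})$ on admissible pairs and to $0$ elsewhere. Then $\|\Psi\|\le9^{nR}$ and $\|\Psi\|_1\ge\prod_t(m_tN_t)^R$.*

**Proof of Theorem 4.1.** Let $\mathbb X_t$ be the set of values of $\mathbf x^{(t)}$ in Lemma 4.2, and let $\mathbb X=\bigcup_t\mathbb X_t$. Then $|\mathbb X_t|\le(7\cdot4^{m_1-1})^R$, so $K\le\min(T8^{pR},8^{RT})$.

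Put $S=[2s-1]$. It has $Z=\prod_t(7N_t^2)^R$ entries, all in $[-2,2]$. Lemma 4.2 gives $\langle S,\Psi\rangle\ge(1-2\varepsilon)\|\Psi\|_1$. By (2) and Lemmas 4.1 and 4.3,
$$2W\,8^{RT}\ge WK+1\ge\operatorname{rank}S\ge\frac{(1-2\varepsilon)^2}{4\cdot567^{nR}}\prod_t m_t^{2R}.$$
Moreover, $\prod_tm_t\ge p^n\,p!/p^p\ge p^Te^{-T}T^{-q-3}$. Hence
$$W\ge\frac{(1-2\varepsilon)^2\,p^{2RT}}{8\,T^{2R(q+3)}\,(4536e^2)^{RT}}.$$
The theorem follows because $4536e^2<300^2$ and $T^{2R(q+3)}=e^{o(T)}$. ∎

The same proof covers average error. Let $\mathcal D$ be the equal mixture of the uniform distribution on the subgrid and $|\Psi|/\|\Psi\|_1$. If $\mathbb E_{\mathcal D}(s-\ell)^2\le\varepsilon^2/2$, then $\|S\|_F\le2\sqrt Z$ and $\langle S,\Psi\rangle\ge(1-2\varepsilon)\|\Psi\|_1$ still hold.

We turn to the upper bound. Say that a function has *mass at most $Y$* if it is a countable sum $\sum_mw_m\prod_tz_{mt}(\mathbf x^{(t)})$, where $w_m\ge0$, $\sum_mw_m\le Y$, and the $z_{mt}$ are complex functions of modulus at most $1$.

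**Lemma 4.4.** *The score of an $(R,L,B)$-bounded rectifier RNN is uniformly within $e^{-T}/2$ of a real function $\tilde\ell$ of mass at most $(C_1T)^{RT}$, where $C_1=C_1(R,L,B)$. All factors in this expansion depend on $\mathbf x^{(t)}$ only through one rounding of $\mathbf c^{(t)}$, which takes at most $e^{C_1T}$ values.*

Each hidden coordinate costs a factor $O(T)$ at each step, the number of binary scales that can influence the output. Passing from mass to width squares the total cost, which explains the exponent $2R$.

**Proof of Theorem 4.2.** Given a function $z$ with $|z|\le1$, draw $\zeta\in\{\pm1,\pm\mathrm i\}$ and $\theta\in[0,1]$ uniformly and independently. Then
$$z(\mathbf x)=\mathbb E\big(4\zeta\,\mathbb 1[\operatorname{Re}(\bar\zeta z(\mathbf x))>\theta]\big).$$
Pick a term of $\tilde\ell$ with probability proportional to $w_m$, apply this identity independently to its factors, and take real parts. This writes $\tilde\ell$ as the expectation of a random multiple of a box indicator, with coefficient at most $Y=4^T(C_1T)^{RT}$ in absolute value.

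Average $m$ independent samples. By Hoeffding's inequality, the deviation at a given input exceeds $e^{-T}/2$ with probability at most $2\exp(-me^{-2T}/(8Y^2))$. There are at most $e^{C_1T^2}$ rounded inputs. So for $m=\lceil8Y^2e^{2T}(C_1T^2+1)\rceil$, some outcome is accurate on all of them. Now apply (1). ∎

### 4.2 Other nonlinearities

**Theorem 4.3 (Smooth operators).** *Let $\xi$ be smooth.*

*(a) There is a fixed RNN with $\xi$-nonlinearity, rank at most $4$, inputs in $[-2,2]^3$ and scores in $[0,1]$ that has the following property. For large $T$, there is a set of at most $2^T$ templates on which every shallow network with error at most $1/20$ has width at least $2^{T^2/100}$. The shallow network may use any of the five operators.*

*(b) For fixed $R,L,B$ and large $T$, every $(R,L,B)$-bounded RNN with $\xi$-nonlinearity is approximated with error at most $e^{-T}$ by a shallow network of width $e^{O(T^2)}$. Any operator except the sum may be prescribed for the shallow network.*

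The remaining entries of Table 1 follow by standard arguments.

**Proposition 4.1.** *An RNN with $\xi(x,y)=x+y$ equals an additive shallow network of width $1$. A multiplicative RNN of rank $R$ equals a multiplicative shallow network of width at most $R^{T-1}$. Some fixed multiplicative RNN of rank $2$ requires multiplicative width at least $2^{T-5}$ for error $1/2$.*

**Labels.** Theorem 4.1 concerns the values of the score. It cannot be extended, as stated, to networks that only have to reproduce a thresholded score.

**Proposition 4.2.** *For every rectifier RNN with ranks at most $R$, every finite template set and every $\theta\in\mathbb R$, some multiplicative shallow network of width at most $2^{LRT+1}$ is positive exactly where $\ell>\theta$.*

## 5 Conclusion

For bounded rectifier RNNs of fixed size, approximate depth efficiency reaches $(T!)^{2R}$ and goes no further, up to factors $e^{O(T)}$. Multiplicative, rectifier and smooth cells have three different growth rates. Our results are asymptotic and concern the worst case over weights. We leave open the rate for typical weights, the optimal dependence on the number of templates, and whether the doubly exponential parameter bound on smooth shallow networks can be removed.

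## A Proofs

### Proof of Lemma 4.1

Consider one unit $\xi(u_1,\dots,u_T)$. Its matricization has rank at most $1$ for the product and at most $2\le K$ for the sum. For the rectifier, a row is determined by $\max_{t\text{ odd}}u_t$, which takes at most $K$ values.

A smooth unit is $\ln\sum_tw_t$ with $w_t=e^{u_t}$, or $\sqrt{\sum_tw_t}$ with $w_t=u_t^2$. Group the rows by $\max_{t\text{ odd}}w_t$ and the columns by $\max_{t\text{ even}}w_t$. This gives at most $K^2$ blocks, and $w=\max_tw_t$ is constant on each. If $w=0$, the block vanishes. Otherwise write $\sum_tw_t=Tw(1-\zeta)$. Then $0\le\zeta\le1-1/T$, and $\zeta$ is a row function plus a column function.

On the block, the unit is $\ln(Tw)+\ln(1-\zeta)$ or $\sqrt{Tw}\sqrt{1-\zeta}$. The Taylor coefficients of $\ln(1-\zeta)$ and $\sqrt{1-\zeta}$ are at most $1$ in absolute value. Truncation at degree $k$ therefore gives a block of rank at most $k+1$, with error at most $T^{3/2}\Lambda e^{-k/T}$, where $\Lambda=\exp(2^T)$. Take
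$$k=\lceil T\ln(1000\,WT^{3/2}\Lambda^2)\rceil$$
and sum over blocks and units, using $|\lambda_r|\le\Lambda$. ∎

### Proof of Lemma 4.2

**The network.** An input $\mathbf x$ consists of pairs $(\alpha_{jm},\beta_{jm})\in[0,2]^2$ for $1\le j\le R$ and $1\le m\le4$. Let $f(\mathbf x)=(\mathbf x,1)$ and $\mathbf Cf(\mathbf x)=(\mathbf x,0,1)$. For $\alpha,\beta\ge0$ put
$$\rho(\alpha,\beta;h)=\xi(\alpha,h)-\xi(\beta,h)=\max(\alpha,h)-\max(\beta,h).$$
The shared core computes
$$h'_k=2\sum_{m=1}^3\rho(\alpha_{km},\beta_{km};h_k)+2\cdot\mathbb 1[k=1]\sum_{j=1}^R\rho(\alpha_{j4},\beta_{j4};h_j).$$
The first core uses the same formula with every $h_j$ replaced by $h^{(0)}=0$. The last core outputs $\rho(1,0;h_1)$. This always lies in $[0,1]$, and it equals $1-h_1$ for $h_1\in[0,1]$.

For $h\in[0,1]$, the pair $(0,1)$ contributes $2h-2$, and a pair in $[1,2]^2$ can contribute any constant in $[-2,2]$. Pairs not specified below are $(0,0)$ and contribute nothing.

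**The invariant.** Put $P=2T$ and $\delta_t=2^{t-n-q-2}$. Since $N_t\le2^{n-t}$,
$$P\delta_tN_t\le\frac1{16R}\qquad(1\le t\le n).\tag{3}$$
Fix a coordinate $j$ and drop it from the notation. Let $\kappa_t=\#\{1\le t'\le t:d_{t'}>0\}$, and set $d_0=\kappa_0=b_{n+1}=0$. On admissible inputs we maintain
$$h^{(t)}=\tfrac12+\delta_t\big(P(d_{t-1}+b_t)+\kappa_{t-1}\big),\qquad1\le t\le n+1.\tag{4}$$
The high digits hold the walk and the low digits hold a counter.

Formula (4) implies $|h^{(t)}-\frac12|\le\frac1{4R}$. For $t\le n$, this follows from (3), $\kappa_{t-1}\le P$ and $|d_{t-1}+b_t|=|d_t+a_t|\le2N_t$. For $t=n+1$, it follows from $|d_n|=1$ and $2P\delta_{n+1}\le\frac1{4R}$.

**Comparisons.** At step $1$, supply the constant $\frac12+P\delta_1b_1\in[\frac14,\frac34]$. This gives (4) for $t=1$.

At step $t+1$, where $1\le t\le n$, put $\theta=\frac12+P\delta_ta_t$. Supply the pair $(0,1)$, the pair $(\theta,\theta+\delta_t)$ and the constant
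$$\gamma=\tfrac32+\delta_{t+1}\big(1+P(b_{t+1}-a_t)\big).$$
By (3) and $|b_{t+1}-a_t|\le4N_t-1$, we have $\gamma\in[1,2]$ and $\theta,\theta+\delta_t\in[0,1]$. So these inputs are allowed for every $(a,b)$.

By (4), $h^{(t)}-\theta=\delta_t(Pd_t+\kappa_{t-1})$. This is at least $\delta_t$ if $d_t>0$ and at most $0$ if $d_t<0$. Therefore
$$h^{(t+1)}=2h^{(t)}-2+\delta_{t+1}\big(\mathbb 1[d_t>0]-1\big)+\gamma,$$
which is (4) for $t+1$.

**Parity.** At step $n+2$, set every fourth pair to $(\frac12-\frac1{4R},\frac12+\frac1{4R})$ and supply the constant $1$ to the first coordinate. Then
$$h^{(n+2)}_1=\tfrac12+2\sum_j\big(h_j^{(n+1)}-\tfrac12\big)=\frac V{2^q}\in[0,1],\qquad V=2^{q-1}+\sum_j(Pd_{nj}+\kappa_{nj}).$$
The integer $V$ has the parity of $\sum_j\kappa_{nj}$.

During the next $q$ steps, supply the pairs $(0,\frac12)$ and $(1,\frac12)$ to the first coordinate. They apply the tent map $h\mapsto\min(2h,2-2h)$. For $k\ge1$ this map sends $v/2^k$ to $v/2^{k-1}$ or to $(2^k-v)/2^{k-1}$, so it preserves the parity of the numerator. Hence $h_1^{(T-1)}=V\bmod2$ and $2\ell-1=(-1)^V$. ∎

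### Proof of Lemma 4.3

Choose any $a$ in its range and any $d$ with $1\le|d_{tj}|\le N_t$. Since $N_{t-1}\le2N_t$, the number $b_{tj}=a_{tj}+d_{tj}-d_{t-1,j}$ lies in its range. Thus the pairs $(a,d)$ parametrize the admissible pairs, and
$$\|\Psi\|_1=\prod_t\Big(2N_t\sum_{k=1}^{N_t}\frac1k\Big)^R\ge\prod_t(N_tm_t)^R.$$

The vectors $b_t$ and $a_t$ are read at positions $t$ and $t+1$. One of them therefore belongs to the row index $y\in\mathbb Z^{nR}$ and the other to the column index $z\in\mathbb Z^{nR}$, and $b_t-a_t=(-1)^{t+1}(y_t-z_t)$. Consequently $d=U(y-z)$, where $U$ is a triangular integer matrix with diagonal entries $\pm1$.

So $\Psi$ is a submatrix of a convolution operator on $\ell_2(\mathbb Z^{nR})$. The norm of this operator is the largest modulus of the Fourier transform of its kernel. Since $U$ is a bijection of $\mathbb Z^{nR}$, the transform factorizes in the variables $d$, which gives
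$$\|\Psi\|\le\prod_t\Big(2\sup_\omega\Big|\sum_{k=1}^{N_t}\frac{\sin k\omega}k\Big|\Big)^R.$$
It suffices to consider $0<\omega\le\pi$. The terms with $k\le1/\omega$ contribute at most $1$. Sums of $\sin k\omega$ over intervals have modulus at most $1/\sin(\omega/2)\le\pi/\omega$, so by Abel summation the remaining terms contribute at most $\pi$. Finally, $2(1+\pi)<9$. ∎

### Proof of Lemma 4.4

**Random rounding.** For real $y$, let $\operatorname{rd}(y)\in\{\lfloor y\rfloor,\lfloor y\rfloor+1\}$ be the random integer with mean $y$. It equals $k$ with probability $\Delta(y-k)$, where $\Delta(u)=\max(1-|u|,0)$. The function
$$e^{-\mathrm i\omega y}\,\mathbb Ee^{\mathrm i\omega\operatorname{rd}(y)}=\sum_k\Delta(y-k)e^{-\mathrm i\omega(y-k)}$$
is continuous and $1$-periodic in $y$. Its Fourier coefficients are $p_\omega(m)=\operatorname{sinc}^2(\omega/2+\pi m)$, where $\operatorname{sinc}u=(\sin u)/u$. They are nonnegative and summable, and setting $y=0$ shows that their sum is $1$. Thus
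$$\mathbb Ee^{\mathrm i\omega\operatorname{rd}(y)}=\sum_{m\in\mathbb Z}p_\omega(m)\,e^{\mathrm i(\omega+2\pi m)y}\tag{5}$$
is a convex combination of exponentials. Rounding will therefore add no mass.

**The rounded network.** Put $D=LRB+1$, $\eta=e^{-T}/(2D^T)$ and $Q=\lceil BD^T/\eta\rceil$, so that $\ln Q=O(T)$. Let
$$\gamma_i^{(t)}=\big\lfloor\max(c_i^{(t)},0)/\eta\big\rfloor\in\{0,\dots,Q\}.$$
The vector $\gamma^{(t)}$ takes at most $(Q+1)^L$ values. With independent roundings, define $v^{(0)}=0$ and
$$y^{(t)}_k=\sum_{i,j}\mathcal G^{(t)}_{ijk}\max\big(\gamma^{(t)}_i,v^{(t-1)}_j\big),\qquad v_k^{(t)}=\operatorname{rd}\big(y_k^{(t)}\big).$$
The errors $e_t=\|\eta v^{(t)}-h^{(t)}\|_\infty$ satisfy $e_t\le(D-1)\max(\eta,e_{t-1})+\eta$, so $e_t\le D^t\eta$. In the same way $\|\eta v^{(t)}\|_\infty\le BD^t$, so all states lie in $I=\{-Q,\dots,Q\}$. In particular, $\tilde\ell=\eta\,\mathbb Ev^{(T)}$ is within $e^{-T}/2$ of $\ell$.

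**Intervals.** Put $\beta_0=1$ and $\beta_r=1/(2|r|)$ for $r\ne0$. Fourier inversion modulo $2Q+1$ and the geometric sum formula show that every interval $J\subseteq I$ satisfies
$$\mathbb 1[v\in J]=\sum_{|r|\le Q}\beta_r\,z_r(J)\,e^{2\pi\mathrm irv/(2Q+1)}\quad(v\in I),\qquad|z_r(J)|\le1.\tag{6}$$
The weights do not depend on $J$, and $A:=\sum_r\beta_r\le2+\ln Q=O(T)$.

**Induction.** We claim that for every real vector $\omega$, the function $\mathbb Ee^{\mathrm i\langle\omega,v^{(t)}\rangle}$ of the first $t$ inputs has mass at most $(2^LA)^{R(t-1)}$. For $t=1$ it is a function of $\gamma^{(1)}$ of modulus at most $1$.

Let $t>1$. By (5), applied to each coordinate conditionally on $v^{(t-1)}$, it suffices to treat $\mathbb Ee^{\mathrm i\langle\theta,y^{(t)}\rangle}$ for each fixed vector $\theta$. With $g_{ij}=\sum_k\theta_k\mathcal G^{(t)}_{ijk}$ and $\gamma=\gamma^{(t)}$,
$$e^{\mathrm i\langle\theta,y^{(t)}\rangle}=\prod_j\exp\Big(\mathrm i\sum_ig_{ij}\max\big(\gamma_i,v_j^{(t-1)}\big)\Big).$$
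For $E\subseteq\{1,\dots,L\}$, let $J_E(\gamma)$ be the set of $v\in I$ with $\{i:\gamma_i<v\}=E$. This is an interval, possibly empty. As a function of $v=v_j^{(t-1)}$, the $j$th factor equals
$$\sum_E\mathbb 1[v\in J_E(\gamma)]\,\exp\Big(\mathrm i\sum_{i\notin E}g_{ij}\gamma_i\Big)\exp\Big(\mathrm iv\sum_{i\in E}g_{ij}\Big).$$

Insert (6) and multiply over $j$. The result is a sum, of total weight at most $(2^LA)^R$, of terms $z(\gamma)e^{\mathrm i\langle\omega',v^{(t-1)}\rangle}$ with $|z|\le1$. The frequencies $\omega'$ do not depend on the input. Taking expectations and applying the induction hypothesis proves the claim.

Finally, $v=\sum_{k=1}^Q(\mathbb 1[v\ge k]-\mathbb 1[v\le-k])$ on $I$. By (6) and the claim, $\tilde\ell$ has mass at most
$$2\eta QA\,(2^LA)^{R(T-1)}\le4BD^T(2^LA)^{RT}\le(C_1T)^{RT}.\qquad∎$$

### Proof of Theorem 4.3(a)

**The network.** Let $\sigma(g)=g$ for softplus. For $\sqrt{x^2+y^2}$, let $\sigma(g)$ be $g$ clipped to $[-1,1]$. With features $(\mathbf x,1)$, we implement the recurrence
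$$(g_1,r_1)=\big(x^{(1)}_3,x^{(1)}_2\big),\qquad(g_{t+1},r_{t+1})=\Big(2\sigma(g_t)+\xi\big(x_1^{(t+1)},r_t\big)+x_3^{(t+1)},\ x_2^{(t+1)}\Big).$$

For softplus, use the state $(g,-g,r)$. The identity $\xi(c,g)-\xi(-c,-g)=c+g$ gives $g$ when $c=0$, and then gives any affine function $c$ of the input by subtraction. At the first step use $\xi(c,-\infty)=c$. Output $\ell=\xi(1,g_{T-1})-\xi(0,g_{T-1})$.

For $\sqrt{x^2+y^2}$, use the state $(g+1,g-1,r,0)$. Here $\xi(0,g+1)-\xi(0,g-1)=2\sigma(g)$. Affine functions of the input come from $\xi(1,0)=1$ and $\xi(x_i+2,0)=x_i+2$. Output $\ell=(1-\sigma(g_{T-1}))/2$.

In both cases $\ell\in[0,1]$ and $\mu:=\partial_1\partial_2\xi(1,1)<0$.

**The inputs.** Put $m=\lfloor T/16\rfloor$, $N=2^m$ and $n=T-8m-2$. For $a,b\in\{0,\dots,N-1\}^n$ let
$$\alpha_t=2^{t-n}N^{-4}a_t,\qquad\beta_t=N^{-4}b_t,\qquad e_t=\tfrac12\big(\xi(1,1+\beta_t)-\xi(1,1)\big),$$
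and let all three vanish for $t>n$. A shift $\tau\in[-N,(n+1)N]$ will be chosen below. Take $\mathbf x^{(1)}=(0,1+\beta_1,-e_1)$ and
$$\mathbf x^{(t+1)}=\Big(1+\alpha_t,\ \ 1+\beta_{t+1},\ \ -\xi(1+\alpha_t,1)-e_{t+1}-\mathbb 1[t=n]\,\mu N^{-7}\tau\Big).$$
For large $T$ these inputs lie in $[-2,2]^3$, and $K\le TN^2\le2^T$. The recurrence becomes
$$g_{t+1}+e_{t+1}=2\sigma(g_t)+2e_t+D_t-\mathbb 1[t=n]\,\mu N^{-7}\tau,$$
where
$$D_t=\xi(1+\alpha_t,1+\beta_t)-\xi(1+\alpha_t,1)-\xi(1,1+\beta_t)+\xi(1,1)=\alpha_t\beta_t\big(\mu+O(N^{-3})\big).$$
By induction, $g_t+e_t=\sum_{t'<t}2^{t-1-t'}D_{t'}$ and $|g_t|<1$ for $t\le n$. Consequently
$$g_{n+1}=\mu N^{-7}\big(z+O(nN^{-2})\big),\qquad z:=\langle a,b\rangle/N-\tau.$$
The next $8m$ steps apply $g\mapsto2\sigma(g)$. So $g_{T-1}$ equals $\mu N(z+o(1))$, clipped to $[-2,2]$ for the second operator. Hence $2\ell-1=\operatorname{sign}z+o(1)$, uniformly over $a,b,\tau$ with $|z|\ge1/10$.

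**The witness.** Let $w(\omega)=1-|\omega-2|$, a probability density on $[1,3]$, and put
$$\psi(z)=\int_1^3w(\omega)\sin(\omega z)\,d\omega=\sin(2z)\operatorname{sinc}^2(z/2).$$
Then $|\psi(z)|\le\min(2|z|,4/z^2)$ and $\int|\psi|\le2\pi$. The Riemann–Lebesgue lemma and Jensen's inequality give
$$\int\psi(z)\operatorname{sign}z\,dz=\int_1^3\frac{2w(\omega)}{\omega}\,d\omega\ge1.$$
Therefore the function
$$\phi(z)=\psi(z)\operatorname{sign}z-\tfrac19|\psi(z)|-2|\psi(z)|\,\mathbb 1[|z|<\tfrac1{10}]$$
has integral at least $1-2\pi/9-0.04>1/4$.

For each $(a,b)$, the values of $z$ cover $[-N,N]$ as $\tau$ runs over its range. So $\int\phi(z)\,d\tau\ge1/5$ for large $T$. The range has length at most $TN$, so we can fix $\tau$ with
$$\sum_{a,b}\phi(z)\ge\frac{N^{2n}}{5TN}.$$

Let $\Psi=[\psi(z)]$, and let $E_\omega$ be the symmetric matrix $(e^{\mathrm i\omega jk/N})_{0\le j,k<N}$. Since $a_t$ and $b_t$ are read at adjacent positions,
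$$\Psi=\int_1^3w(\omega)\operatorname{Im}\big(e^{-\mathrm i\omega\tau}E_\omega^{\otimes n}\big)\,d\omega.$$
An entry of $E_\omega E_\omega^*$ at distance $k\ge1$ from the diagonal has modulus at most $1/\sin(\omega k/(2N))\le\pi N/k$. Row sums give $\|E_\omega\|^2\le N+2\pi N(1+\ln N)\le N^{3/2}$ for large $T$. Hence $\|\Psi\|^2\le N^{3n/2}$.

**The rank.** Suppose $s$ has width $W$ and error at most $1/20$. Lemma 4.1 gives a matrix $S$ of rank at most $2^{O(T)}W\ln(2W)$ that is entrywise within $0.102<1/9$ of $[2\ell-1]$. For large $T$, each entry of $S$ multiplied by the corresponding $\psi(z)$ is at least $\phi(z)$. By (2) with $Z=N^{2n}$,
$$\operatorname{rank}S\ge\frac{N^{n/2}}{100\,T^2N^2}=2^{(1/64-o(1))T^2}.$$
Thus $W\ge2^{T^2/100}$ for large $T$. ∎

### Proof of Theorem 4.3(b)

Both smooth operators are $2$-Lipschitz in the maximum norm and satisfy $|\xi(x,y)|\le2\max(|x|,|y|,1)$. At the first step, $\xi(c,h^{(0)})$ is $c$ or $|c|$. So $\ell$, as a function of $(\mathbf c^{(1)},\dots,\mathbf c^{(T)})\in[-B,B]^{LT}$, has magnitude and Lipschitz constant $e^{O(T)}$.

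Partition $[-B,B]$ into $e^{O(T)}$ equal intervals. This approximates $\ell$ within $e^{-T}/2$ by a combination of $e^{O(T^2)}$ box indicators with coefficients $e^{O(T)}$. For the product and the rectifier, apply (1).

For the smooth operators, let $\chi_t=\mathbb 1[\mathbf x^{(t)}\notin A_t]$. Each of
$$1-\frac1\Lambda\ln\sum_te^{\Lambda\chi_t}\qquad\text{and}\qquad\sqrt{\sum_t(\Lambda^2\chi_t+1/T)}-\sqrt{\sum_t\Lambda^2\chi_t}$$
is a shallow network of width $2$ within $T/\Lambda$ of the box indicator. A choice $\Lambda=e^{O(T^2)}$ makes the total additional error at most $e^{-T}/2$. For large $T$, all parameters stay below $\exp(2^T)$. ∎

### Proof of Proposition 4.1

For the sum, the score is a sum of functions of single inputs. For the product, expanding the recurrence over the hidden indices gives at most $R^{T-1}$ products.

For the lower bound, use the core with $L=4$ that multiplies the state by a $2\times2$ matrix read from the input. The first core reads the first column of this matrix, and the last core applies its first row. Let $a,b\in\{0,1\}^{T-1}$, and let $\mathbf e_0,\mathbf e_1$ be the standard basis. Supply the column $\mathbf e_{b_1}$, then the matrices $\mathbf e_{b_t}(1,(-1)^{a_{t-1}})$, and finally the row $(1,(-1)^{a_{T-1}})$.

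The score is $(-1)^{\langle a,b\rangle}$, so $[\ell]$ is a Hadamard matrix of order $2^{T-1}$. Apply (2) with $\Psi=[\ell]$ and $S=[s]$, whose rank is at most $W$. ∎

### Proof of Proposition 4.2

We use domination by large exponentials, as in Hansen and Podolskii (2015). Call a sum of functions of single inputs *additive*. Resolve in order the at most $LRT$ comparisons between $\max(c_i^{(t)},0)$ and $h_j^{(t-1)}$, and then test whether $\ell>\theta$. Once the earlier outcomes are known, each hidden coordinate is additive. We obtain a binary decision tree of depth at most $LRT+1$ whose tests have the form $g(X)>0$ with $g$ additive. Because the grid is finite, subtracting a small positive constant makes each $g$ nowhere zero without changing its test.

Represent each leaf by the constant $\pm1$. Suppose that $s_+$ and $s_-$ are nowhere zero and have the correct signs for the two subtrees of a node. Then $e^{\Lambda g}s_++e^{-\Lambda g}s_-$ has the same properties for the node when $\Lambda$ is large. Since $e^{\pm\Lambda g}$ is a product of functions of single inputs, the final width is at most the number of leaves. ∎
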